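\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\sgn}{sgn}

\title{Convergence of $\ell_1$-Based Adaptive Identification under Quantized Observations via a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameters must often be estimated from quantized outputs, with regressors that are not persistently exciting. For this setting, Zheng, Jin, Liu and Guo designed a two-step $\ell_1$-based algorithm and proved that its squared error is almost surely $O(\log\lambda_{\max}(k)/\lambda_{\min}(k))$. We give a short proof of their theorem, for the same algorithm and under the same assumptions. The exponential of a weighted sum of the two Lyapunov functions, multiplied by the determinants of the two gain matrices, is a supermartingale. It is therefore bounded, and the theorem follows on taking logarithms. No preliminary convergence result for the first step is needed, and no series has to be estimated. The same process yields their regret theorem and a confidence ellipsoid valid at all sample sizes.
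\end{abstract}

\noindent\textbf{Keywords:} Adaptive identification, Quantized observations, Non-persistent excitation, Exponential supermartingale.

\section{Introduction}

A sensor with few bits, or a decision with few possible outcomes, reveals only the interval in which a noisy signal lies. When such data come from a feedback system, the persistent excitation (PE) condition may also fail. The benchmark without PE is the bound $O(\log\lambda_{\max}/\lambda_{\min})$ of \citet{LW82} on the squared error of linear least squares. It was extended to binary observations by \citet{ZZG22}, and to saturated observations by \citet{ZG24} and \citet{ZG25}, who used two-step algorithms of $\ell_2$ and $\ell_1$ type, respectively. \citet{ZJLG25} obtained it for quantized observations, with their absolute deviation based adaptive (ADA) algorithm.

The proof of \citet{ZJLG25} uses eight lemmas. It sums a Lyapunov recursion for the first step and estimates the resulting series one at a time, using a martingale estimate from \citet{CG91}, a determinant inequality from \citet{LW82} and a square-summability result from \citet{G95}. This bounds the accumulated prediction error of the first step, and that bound then enters a second such analysis for the second step. The same martingale estimate is used in more recent work, such as \citet{ZWZ26}. In online learning, \citet{ZYJZ15} also sum a Lyapunov recursion, for a one-step Newton method with one-bit logistic feedback, and control the noise by Bernstein's inequality and peeling.

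Our proof treats both steps together and examines only the transition from time $k$ to time $k+1$. Let $P_k,\bar P_k$ be the gain matrices of the two steps and $V_k,\bar V_k$ their usual Lyapunov functions. For explicit weights $\eta_k,\bar\eta_k$ that stay away from zero, we show that
\begin{equation}\label{Z}
Z_k=\det P_k\,\det\bar P_k\,\exp\bigl(\eta_kV_k+\bar\eta_k\bar V_k\bigr)
\end{equation}
is a supermartingale after division by $Z_0$.

Several ingredients are borrowed. The Lyapunov functions and the secant identity in Lemma~\ref{slopes} are those of \citet{ZJLG25}. The inequality \eqref{onestep}, and its pairing with the determinant, are familiar from least squares and the online Newton step \citep{LW82,HAK07}. Exponentials of quadratic forms normalized by a determinant arise in the method of mixtures for linear models \citep{PKL04,APS11}. Exponentiated Lyapunov functions are a known tool in stochastic approximation \citep[see][]{CM26}, and \citet{L23} use them with non-increasing weights. What we add is the joint process \eqref{Z} for the coupled, projected recursions. It has three consequences.
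\begin{itemize}
\item The convergence theorem follows from two short lemmas. The only probabilistic tools are Hoeffding's lemma and the boundedness of a nonnegative supermartingale.
\item The regret theorem follows from the same process in a few lines.
\item The ADA algorithm acquires a computable confidence ellipsoid that holds uniformly in time.
\end{itemize}

Section~\ref{sec:problem} recalls the setting, and Section~\ref{sec:main} states the algorithm and the theorems. Section~\ref{sec:app} gives the confidence ellipsoid, and Section~\ref{sec:conc} offers closing comments. All proofs are in Appendix~\ref{app}.

\section{Problem Formulation}\label{sec:problem}

The model and the assumptions are those of \citet{ZJLG25}.

\subsection{Quantized Observation Model}

An unknown vector $\theta\in\mathbb R^d$ is observed through
\begin{equation}\label{model}
y_{k+1}=S_k(\phi_k^\T\theta+\epsilon_{k+1}),\qquad k\ge0,
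\end{equation}
with regressor $\phi_k\in\mathbb R^d$ and noise $\epsilon_{k+1}\in\mathbb R$. The quantizer has $m\ge1$ thresholds $c_{1k}\le\dots\le c_{mk}$. With $c_{0k}=-\infty$ and $c_{(m+1)k}=+\infty$, it is given by
\[
S_k(x)=i\quad\text{if}\quad c_{(i-1)k}<x\le c_{ik},\qquad 1\le i\le m+1.
\]

\subsection{Notations and Assumptions}

\noindent\textbf{Notations.} The observations are adapted to a filtration $\{\F_k\}$, and $\E_k$ stands for $\E[\,\cdot\mid\F_k]$. We write $\|z\|$ for the Euclidean norm, $\|z\|_A^2=z^\T Az$ for $A>0$, and $\mathrm I$ for an indicator. We set $\sgn[0]=0$. Inequalities between symmetric matrices refer to the positive semidefinite order. Constants in $O(\cdot)$, and all almost sure bounds assumed below, may depend on the sample path.

\begin{assumption}\label{A1}
The thresholds are known and adapted, and $|c_{ik}|\le\Lambda_c<\infty$ a.s.\ for $1\le i\le m$ and $k\ge0$.
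\end{assumption}

\begin{assumption}\label{A2}
The regressors are adapted and bounded, and $\theta$ lies in the interior of a known compact convex set $\K\subset\mathbb R^d$.
\end{assumption}

Fix a bounded adapted sequence $\{G_k\}$ with $G_k\ge\sup_{z\in\K}|\phi_k^\T z|$.

\begin{assumption}\label{A3}
Given $\F_k$, the noise $\epsilon_{k+1}$ has a known distribution function $F_{k+1}$ with $F_{k+1}(0)=1/2$ and a continuous density $f_{k+1}$. For some $G\ge\sup_kG_k$,
\[
0<\inf_{|u|\le G+\Lambda_c,\ k\ge0}f_{k+1}(u)\le\sup_{|u|\le G+\Lambda_c,\ k\ge0}f_{k+1}(u)<\infty\quad\text{a.s.}
\]
\end{assumption}

\section{The Main Results}\label{sec:main}

We write the ADA algorithm in a form without case distinctions, and then state the theorems.

\subsection{Adaptive Algorithm}

\begin{definition}
For $A>0$, $\Pi_A(z)$ is the point of $\K$ nearest to $z$ in the norm $\|\cdot\|_A$.
\end{definition}

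With $F_{k+1}(-\infty)=0$ and $F_{k+1}(+\infty)=1$, put
\begin{equation}\label{H}
H_{ik}(x)=1-F_{k+1}(c_{ik}-x)-F_{k+1}(c_{(i-1)k}-x),\qquad 1\le i\le m+1.
\end{equation}
Let $\rho_k=\max\{G_k+c_{mk},\,G_k-c_{1k}\}$, so that $\rho_k\le G+\Lambda_c$, and set
\[
\bar\beta_k=\inf_{|u|\le\rho_k}f_{k+1}(u),\qquad L_k=2\sup_{|u|\le\rho_k}f_{k+1}(u).
\]

\begin{algorithm}[H]
\caption{The ADA algorithm of \citet{ZJLG25}}\label{alg}
Choose $\bar\theta_0,\theta_0\in\K$, matrices $\bar P_0,P_0>0$, and positive adapted sequences $\{\bar\mu_k\},\{\mu_k\}$ bounded away from $0$ and $\infty$.

\medskip
\textbf{Step 1.} Let $\bar x_k=\phi_k^\T\bar\theta_k$, and let $\bar H_k=H_{ik}$ with $i=S_k(\bar x_k)$. Set
\begin{align*}
\bar v_{k+1}&=\sgn[y_{k+1}-S_k(\bar x_k)]-\bar H_k(\bar x_k), &
\bar a_k&=(\bar\mu_k+\bar\beta_k\phi_k^\T\bar P_k\phi_k)^{-1},\\
\bar\theta_{k+1}&=\Pi_{\bar P_{k+1}^{-1}}(\bar\theta_k+\bar a_k\bar P_k\phi_k\bar v_{k+1}), &
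\bar P_{k+1}&=\bar P_k-\bar a_k\bar\beta_k\bar P_k\phi_k\phi_k^\T\bar P_k.
\end{align*}

\textbf{Step 2.} Let $x_k=\phi_k^\T\theta_k$, and let $H_k=H_{ik}$ with $i=S_k(x_k)$. Take
\[
\beta_k=\frac{H_k(\bar x_k)-H_k(x_k)}{\bar x_k-x_k}\ \text{ if }\bar x_k\ne x_k,\qquad \beta_k=H_k'(x_k)\ \text{ otherwise},
\]
and set
\begin{align*}
v_{k+1}&=\sgn[y_{k+1}-S_k(x_k)]-H_k(x_k), &
a_k&=(\mu_k+\beta_k\phi_k^\T P_k\phi_k)^{-1},\\
\theta_{k+1}&=\Pi_{P_{k+1}^{-1}}(\theta_k+a_kP_k\phi_kv_{k+1}), &
P_{k+1}&=P_k-a_k\beta_kP_k\phi_k\phi_k^\T P_k.
\end{align*}
\end{algorithm}

\begin{remark}
Only the notation has changed. Taking $i=1$, $2\le i\le m$ and $i=m+1$ in \eqref{H} gives the three cases in the original formulas for $\bar v_{k+1}$, $v_{k+1}$ and $\beta_k$. Writing the gain as a secant slope of a mean response function follows \citet{ZG24}.
\end{remark}

\subsection{The Main Theorems}

Let $\lambda_{\min}(k)$ and $\lambda_{\max}(k)$ be the extreme eigenvalues of $A_k=P_0^{-1}+\sum_{j=0}^k\phi_j\phi_j^\T$.

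\begin{theorem}[{\citealp[Theorem 1]{ZJLG25}}]\label{main}
Under Assumptions \ref{A1}--\ref{A3}, as $k\to\infty$,
\begin{equation}\label{rate}
\|\theta-\theta_{k+1}\|^2=O\left(\frac{\log\lambda_{\max}(k)}{\lambda_{\min}(k)}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{remark}\label{logconv}
The $O$-symbol requires a positive comparison sequence, so we read $\log\lambda_{\max}(k)$ as $\max\{1,\log\lambda_{\max}(k)\}$. Since $\lambda_{\max}(k)$ is non-decreasing, this leaves \eqref{rate} unchanged whenever its right side is positive for some $k$. We do not assume that $\lambda_{\max}(k)\to\infty$.
\end{remark}

For prediction, let $R_k=|S_k(\phi_k^\T\theta)-S_k(\phi_k^\T\theta_k)|$ be the regret, and let $\zeta_k=\min_{1\le i\le m}|\phi_k^\T\theta-c_{ik}|$ be the distance from the true signal to the thresholds.

\begin{theorem}[{\citealp[Theorem 2]{ZJLG25}}]\label{regret}
Let Assumptions \ref{A1}--\ref{A3} hold, and let
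$\lim_{r\downarrow0}\limsup_{k\to\infty}\frac1k\sum_{j=1}^k\mathrm I_{\{\zeta_j\le r\}}=0$ a.s. Then $\frac1k\sum_{j=1}^kR_j\to0$ a.s.
\end{theorem}

\section{Application to Finite-Sample Confidence Regions}\label{sec:app}

The random constant in \eqref{rate} is governed by $\sup_kZ_k$, which has an explicit tail bound. This turns Theorem~\ref{main} into a statement about finite data sets. The weights $\eta_k,\bar\eta_k$ are defined in \eqref{weights} and can be computed online.

\begin{corollary}\label{conf}
Let Assumptions \ref{A1}--\ref{A3} hold, let $0<\delta<1$, and put
\[
\Gamma=\max_{z\in\K}\bigl\{\eta_0\|z-\theta_0\|^2_{P_0^{-1}}+\bar\eta_0\|z-\bar\theta_0\|^2_{\bar P_0^{-1}}\bigr\}.
\]
With probability at least $1-\delta$, simultaneously for all $k\ge0$,
\[
\|\theta-\theta_k\|^2_{P_k^{-1}}\le\frac1{\eta_k}\left(\Gamma+\log\frac{\det P_0\,\det\bar P_0}{\det P_k\,\det\bar P_k}+\log\frac1\delta\right).
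\]
\end{corollary}

We have not optimized the constants. Related bounds for other algorithms are the time-uniform ellipsoid of \citet{ZYJZ15} and the fixed-horizon intervals of \citet{ZG24}.

\section{Conclusion}\label{sec:conc}

The convergence rate of the ADA algorithm, its vanishing average regret and a finite-sample error bound all follow from one supermartingale inequality. The argument relies on the innovations being bounded, which is automatic for sign-based updates. It does not cover $\ell_2$-based algorithms whose innovations have only finitely many moments.

\appendix
\numberwithin{equation}{section}

\section{Proof of the Theorems}\label{app}

Write
\[
e_k=\phi_k^\T\theta-x_k,\qquad \bar e_k=\phi_k^\T\theta-\bar x_k,\qquad
V_k=\|\theta-\theta_k\|^2_{P_k^{-1}},\qquad \bar V_k=\|\theta-\bar\theta_k\|^2_{\bar P_k^{-1}}.
\]
Define $Z_k$ by \eqref{Z}, with the adapted, non-increasing weights
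\begin{equation}\label{weights}
\bar\eta_k=\min_{j\le k}\frac{\bar\mu_j\bar\beta_j}{32},\qquad
\eta_k=\min_{j\le k}\frac{\mu_j\bar\eta_j}{\bar\mu_j}\left(\frac{\bar\beta_j}{4L_j}\right)^2.
\end{equation}
They are chosen so that $t_k=\eta_k/\mu_k$ and $\bar t_k=\bar\eta_k/\bar\mu_k$ satisfy
\begin{equation}\label{small}
t_k\le\left(\frac{\bar\beta_k}{4L_k}\right)^2\bar t_k\le\bar t_k\le\frac{\bar\beta_k}{32}.
\end{equation}
If the assumed bounds are deterministic, two small constants would serve equally well. The running minima allow the bounds to depend on the sample path.

We use three textbook facts.
\begin{itemize}
\item[(F1)] Projection onto a closed convex set is non-expansive. Since $\theta\in\K$, this gives $\|\theta-\Pi_A(z)\|_A\le\|\theta-z\|_A$.
\item[(F2)] If $|Y|\le B$ with $B$ finite and $\F_k$-measurable, then $\E_k\exp(Y)\le\exp(\E_kY+B^2/2)$. This is the lemma of \citet{H63}, applied to the conditional law of $Y$.
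\item[(F3)] A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_kM_k>1/\delta)\le\delta$ for all $\delta>0$ \citep{V39}. In particular, it is bounded a.s.
\end{itemize}

In the proofs of the two lemmas, $k$ is fixed and we omit it where no confusion arises. We write $v,\bar v$ for $v_{k+1},\bar v_{k+1}$.

\begin{lemma}\label{slopes}
Under Assumptions \ref{A1}--\ref{A3}, we have $|v_{k+1}|,|\bar v_{k+1}|\le2$, $\ \beta_k\in[\bar\beta_k,L_k]$, and
\[
\bar e_k\,\E_k\bar v_{k+1}\ge\bar\beta_k\bar e_k^2,\qquad
e_k\,\E_kv_{k+1}\ge\beta_ke_k^2-L_k|e_k\bar e_k|.
\]
\end{lemma}

\begin{proof}
The first claim holds because $|H_{ik}|\le1$. On $[-G_k,G_k]$, the derivative $H_{ik}'$ is a sum of one or two values of $f_{k+1}$ at points of $[-\rho_k,\rho_k]$. So every tangent or secant slope of $H_{ik}$ on $[-G_k,G_k]$ lies in $[\bar\beta,L]$. The points $x$, $\bar x$ and $\phi^\T\theta$ belong to $[-G_k,G_k]$, and in particular $\beta\in[\bar\beta,L]$.

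By \eqref{model}, $y_{k+1}>i$ exactly when $\epsilon_{k+1}>c_{ik}-\phi^\T\theta$, and $y_{k+1}<i$ exactly when $\epsilon_{k+1}\le c_{(i-1)k}-\phi^\T\theta$. Hence $\E_k\sgn[y_{k+1}-i]=H_{ik}(\phi^\T\theta)$ for every $\F_k$-measurable level $i$. It follows that, for some slopes $\gamma,\bar\gamma\in[\bar\beta,L]$,
\begin{align*}
\E_k\bar v&=\bar H(\phi^\T\theta)-\bar H(\bar x)=\bar\gamma\bar e,\\
\E_kv&=[H(\phi^\T\theta)-H(\bar x)]+[H(\bar x)-H(x)]=\gamma\bar e+\beta(e-\bar e).
\end{align*}
Multiply these by $\bar e$ and $e$, respectively, and use $\bar\gamma\ge\bar\beta$ and $|\gamma-\beta|\le L$.
\end{proof}

\begin{lemma}\label{super}
Under Assumptions \ref{A1}--\ref{A3},
\[
\E_k[Z_{k+1}/Z_k]\le\exp(-Q_k/4)\le1,\qquad\text{where }Q_k=\bar\beta_k(t_ke_k^2+\bar t_k\bar e_k^2).
\]
\end{lemma}

\begin{proof}
Let $q=a\beta\phi^\T P_k\phi\in[0,1)$. The rank-one update of $P_k$ gives
\begin{equation}\label{rankone}
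P_{k+1}^{-1}=P_k^{-1}+\frac\beta\mu\phi\phi^\T,\qquad
P_{k+1}^{-1}(aP_k\phi)=\frac\phi\mu,\qquad
\frac{\det P_{k+1}}{\det P_k}=1-q\le\exp(-q).
\end{equation}
By (F1) and the first two identities,
\begin{equation}\label{onestep}
V_{k+1}\le\|\theta-\theta_k-aP_k\phi v\|^2_{P_{k+1}^{-1}}
=V_k+\frac{\beta e^2-2ev}{\mu}+\frac{v^2q}{\mu\beta}.
\end{equation}
Since $\eta_{k+1}\le\eta_k$ and $tv^2\le4t\le\beta$, we obtain
\[
\eta_{k+1}V_{k+1}\le\eta_kV_k+t(\beta e^2-2ev)+q.
\]
The same computation applies to Step 1, with bars. In $Z_{k+1}/Z_k$ the determinants cancel $q$ and $\bar q$, which leaves
\[
Z_{k+1}/Z_k\le\exp(X),\qquad X=t(\beta e^2-2ev)+\bar t(\bar\beta\bar e^2-2\bar e\bar v).
\]
By Lemma~\ref{slopes}, \eqref{small} and the inequality of arithmetic and geometric means,
\[
\E_kX\le-Q+2tL|e\bar e|\le-Q+\tfrac12\bar\beta\sqrt{t\bar t}\,|e\bar e|\le-\tfrac34Q.
\]
Apart from $\F_k$-measurable terms, $X$ equals $-2(tev+\bar t\bar e\bar v)$, whose absolute value is at most $B=4(t|e|+\bar t|\bar e|)$. By \eqref{small},
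\[
B^2/2\le16(t^2e^2+\bar t^{\,2}\bar e^2)\le\tfrac12Q.
\]
Now (F2) gives $\E_k\exp(X)\le\exp(-\tfrac34Q+\tfrac12Q)=\exp(-Q/4)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Lemma~\ref{super} and (F3), applied to $Z_k/Z_0$, we have $\sup_kZ_k<\infty$ a.s. On almost every path, the numbers $\mu_k,\bar\mu_k$ and $\bar\beta_k\le\beta_k\le L_k$ also stay in a compact subset of $(0,\infty)$. Hence there is a finite $C>0$, depending on the path, such that by \eqref{weights} and \eqref{rankone},
\[
\eta_k\ge C^{-1},\qquad C^{-1}A_k\le P_{k+1}^{-1}\le CA_k,\qquad \bar P_{k+1}^{-1}\le CA_k\qquad(k\ge0).
\]
Taking logarithms in \eqref{Z} and dropping $\bar\eta_{k+1}\bar V_{k+1}\ge0$, we get
\[
C^{-2}\lambda_{\min}(k)\|\theta-\theta_{k+1}\|^2\le\eta_{k+1}V_{k+1}
\le\log\sup_jZ_j+2d\log\bigl(C\lambda_{\max}(k)\bigr).
\]
This is \eqref{rate}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{regret}}]
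By Lemma~\ref{super}, $(Z_k/Z_0)\exp\bigl(\frac14\sum_{j<k}Q_j\bigr)$ is a nonnegative supermartingale, so it is bounded a.s. With $C$ as above, $Z_{k+1}\ge(C\lambda_{\max}(k))^{-2d}$, and $\lambda_{\max}(k)=O(k)$ by Assumption~\ref{A2}. Thus $\sum_{j\le k}Q_j=O(\log k)$. Since $\inf_j\bar\beta_jt_j>0$, also $\sum_{j\le k}e_j^2=O(\log k)$ a.s.

If $R_j\ne0$, then a threshold lies in the closed interval between $\phi_j^\T\theta$ and $x_j$, so $\zeta_j\le|e_j|$. As $R_j\le m$, for every $r>0$ we have
\[
R_j\le m\,\mathrm I_{\{\zeta_j\le r\}}+m\,e_j^2/r^2.
\]
Average over $1\le j\le k$, let $k\to\infty$, and then let $r\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{conf}}]
By Lemma~\ref{super} and (F3), with probability at least $1-\delta$ we have $Z_k\le Z_0/\delta$ for all $k$. Take logarithms, and use $\bar\eta_k\bar V_k\ge0$ and $\eta_0V_0+\bar\eta_0\bar V_0\le\Gamma$.
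\end{proof}

\end{document}
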